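\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\Ind}{\mathbf{1}}
\newcommand{\wtt}{w_{\text{TT}}}
\newcommand{\gmarg}{\gamma_{\text{marg}}}
\newcommand{\gmax}{\gamma_{\text{max}}}

\title{Counterfactual Metrics Under Information Asymmetry:\\ A Short Proof and the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quality metric can lower welfare when those being measured choose whom to serve. \citet{wang2024} proposed rewarding a hospital for its \textit{total treatment effect}, and showed that this reward has regret at most $2\gmarg$, where $\gmarg$ measures the hospital's private information about untreated outcomes. We prove their theorem in two steps: \textit{(i)} for each patient, the reward equals the welfare gain plus an error in the untreated baseline, and \textit{(ii)} no change of treatment rule moves the expected error by more than $\gmarg$. The proof applies to every class of feasible treatment rules. It also improves the bound to $\gmarg$, which matches their lower bound.
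\end{abstract}

\section{Introduction}

Hospitals, schools, and other institutions are often scored on the outcomes of people they have selected themselves. A score of this kind can be raised by changing the selection, with no improvement in service. In a study of cardiac surgery report cards, \citet{dranove2003} found that providers shifted surgery toward healthier patients, and that sicker patients fared worse.

\citet{wang2024} analyzed this problem as a game between a regulator (the \textit{principal}) and a hospital (the \textit{agent}). Their remedy is to credit the hospital, for each treated patient, with the observed outcome minus an estimate of the untreated outcome. When both parties see the same covariates, this aligns reward with welfare. When the hospital sees more, their Theorem 3 bounds the regret by $2\gmarg$, and their Proposition 5 gives examples with regret approaching $\gmarg$.\footnote{Numbering and comparisons refer to the arXiv version of their paper.} We take Theorem 3 to be their main theorem. Its case $\gmarg=0$ contains their zero-regret guarantee for shared information.

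\textbf{Contributions.} We give a proof of this theorem that takes three displayed lines and uses no lemmas (Appendix \ref{app:main}). The idea is to subtract welfare from reward \textit{before} taking expectations, so that the treated outcome cancels. The proof yields the bound $\gmarg$, closing the gap between the earlier upper and lower bounds. The same identity gives their two theorems on weighted rewards and ranking. It also gives their bound for a baseline estimated from the agent's own patients, where we show that the factor of two cannot be removed.

\subsection{Related work}

The model we study comes from work on incentives, and the inequality we apply comes from statistical decision theory.

\textbf{Contract theory.} The cost of paying for a measure that differs from the principal's objective is a classical subject \citep{holmstrom1991,baker1992}. The model, reward functions, and heterogeneity assumptions below are due to \citet{wang2024}, who measure regret as in the treatment choice literature \citep{manski2004}. Theirs is the only earlier proof of the theorem that we know of. We compare it with ours in Section \ref{sec:asym}.

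\textbf{Plug-in decision rules.} Our second step is the standard comparison that bounds the regret of a plug-in decision by the $L^1$ error in its objective. See \citet[Theorem 2.2]{devroye1996} for classification and \citet[Section 2.2]{hu2022} for contextual linear optimization. Those results optimize separately at each covariate value, which corresponds here to an unconstrained agent. We make the comparison in expectation, which allows budgets and other constraints that couple covariate values. We claim no novelty for this inequality. Our contribution is the short reduction to it and the resulting sharp constant.

\section{Principal-Agent Model}\label{sec:model}

We use the model of \citet{wang2024}, with private information included from the start.

\textbf{Formal model.} There are $n$ i.i.d.\ patients $(X_i,U_i,Y_i(0),Y_i(1))$ with integrable potential outcomes $Y_i(0),Y_i(1)$. Both parties see $X_i$, and only the agent sees $U_i$. We drop the index for a generic patient, and write
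\[
\mu_0(X)=E[Y(0)\mid X],\qquad \mu_0(X,U)=E[Y(0)\mid X,U].
\]
The agent picks a treatment rule from an arbitrary set $\Pi$ of measurable functions $\pi:\mathcal X\times\mathcal U\to[0,1]$. It draws the treatment $T^\pi\in\{0,1\}$ with success probability $\pi(X,U)$ using its own randomization, so that $T^\pi$ is independent of the potential outcomes given $(X,U)$. The realized outcome is $Y=Y(T^\pi)$. Inside expectations, $\pi$ stands for $\pi(X,U)$.

The principal holds an estimator $\hat\mu_0$, with $\hat\mu_0(X)$ integrable, and pays the estimated \textit{total treatment effect}.

\medskip\noindent\textbf{Reward Function 1 (TT):}\quad
$\wtt=\sum_{i=1}^n T_i^\pi\,(Y_i-\hat\mu_0(X_i))$.
\medskip

\begin{assumption}[Unbiased Baseline]\label{as:unbiased}
For each patient and each $\pi\in\Pi$, $E[\hat\mu_0(X)\mid X,U,T^\pi]=\mu_0(X)$.
\end{assumption}

This is the sense in which the proofs of \citet{wang2024} use unbiasedness. It holds when $E[\hat\mu_0(x)]=\mu_0(x)$ for all $x$ and $\hat\mu_0$ is built from auxiliary data, independent of the patients and of the agent's randomization.

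\textbf{Total welfare and regret.} The welfare and the regret of a rule are
\[
V(\pi)=E[Y(T^\pi)-Y(0)],\qquad R(\pi)=\sup_{\pi'\in\Pi}V(\pi')-V(\pi).
\]
A \textit{best response} $\pi^w$ to a reward $w$ is any maximizer of $E[w]$ over $\Pi$.

\section{Information Asymmetry}\label{sec:asym}

The principal's baseline is centered at $\mu_0(X)$, while the agent knows the finer prediction $\mu_0(X,U)$. The average distance between the two controls the regret.

\begin{assumption}[Bounded Heterogeneity]\label{as:het}
The baseline error $b=\mu_0(X,U)-\mu_0(X)$ satisfies $E|b|\le\gmarg$.
\end{assumption}

\begin{theorem}[Sharp Regret Bound]\label{thm:main}
Under Assumptions \ref{as:unbiased} and \ref{as:het}, for every class $\Pi$, every best response to $\wtt$ satisfies $R(\pi^{\wtt})\le\gmarg$.
\end{theorem}

Intuitively, the agent is paid the true welfare gain plus a side payment averaging $b$ for each patient it treats. It will give up welfare only to collect at least as much in side payments. Changing the decision for a patient changes that patient's side payment by at most $|b|$, so the agent gives up at most $E|b|$.

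The constant cannot be lowered. This follows from Proposition 5 of \citet{wang2024}, and we include a symmetric version of their example for completeness.

\begin{proposition}[Tightness]\label{prop:tight}
For $0\le\epsilon<\gmarg$, there is an instance satisfying Assumptions \ref{as:unbiased} and \ref{as:het} in which a best response has regret $\gmarg-\epsilon$. If $\epsilon>0$, this best response is unique.
\end{proposition}

\paragraph{Comparison with the earlier proof.} The original argument is also elementary. It first conditions on being treated and changes measure twice by Bayes' rule, in order to express the expected reward through $E[Y(1)\mid X,U]$ (their Lemma 2). It next bounds regret by twice the largest absolute gap between reward and welfare over $\Pi$. Finally, it bounds that gap using the tower property and Jensen's inequality.

Our proof replaces the first stage with an identity that holds patient by patient. It needs no change of measure and no property of $Y(1)$ beyond integrability. It omits the second stage, which is the source of the factor of two: that stage pays for the error $b$ once at the optimal rule and again at the best response, although only the difference between the two rules matters.

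\paragraph{Information asymmetry and confounding.} This saving is possible because $b$ does not depend on the agent's rule. That fails if the principal takes its baseline from the patients whom the agent leaves untreated. The upper bound below is Theorem 5 of \citet{wang2024}, stated with the positivity condition that makes the baseline well defined. We add that its constant is optimal.

\begin{proposition}[Baseline From Agent Data]\label{prop:agent}
Suppose $P(T^\pi=0\mid X)>0$ almost surely for all $\pi\in\Pi$, and let $\wtt$ use the baseline $\hat\mu_0^\pi(X)=E[Y\mid X,T^\pi=0]$. Let $\Delta(x,u)=\sup_{u'}|\mu_0(x,u)-\mu_0(x,u')|$, and suppose $E[\Delta(X,U)]\le\gmax$. Then $R(\pi^{\wtt})\le2\gmax$, and no smaller constant holds for all such instances.
\end{proposition}

\section{Ranking with Multiple Agents}\label{sec:ranking}

Suppose now that there is no private information, so that $U$ is constant. Write $\tau(X)=E[Y(1)-Y(0)\mid X]$ and $\tau^+=\max(\tau,0)$. To compare hospitals that serve different populations, \citet{wang2024} weight the reward by a function $g\ge0$. We assume that $g(X)Y(0)$, $g(X)Y(1)$, and $g(X)\hat\mu_0(X)$ are integrable.

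\medskip\noindent\textbf{Reward Function 2 (Weighted TT):}\quad
$\wtt^g=\sum_{i=1}^n g(X_i)\,T_i^\pi\,(Y_i-\hat\mu_0(X_i))$.
\medskip

The next statement collects their Theorems 1 and 2.

\begin{theorem}[Alignment and Ranking]\label{thm:ranking}
Suppose Assumption \ref{as:unbiased} holds, $U$ is constant, and all treatment rules are feasible.
\begin{enumerate}
\item[(i)] If $g>0$, every best response to $\wtt^g$ has zero regret.
\item[(ii)] Let agent $k$ have $n_k$ patients, covariate law $P_k$, and treatment effect $\tau_k$. Let $X_0$ have a reference law $P_0$ for which the weights $g_k=n_k^{-1}\,dP_0/dP_k$ exist. Then agent $k$'s maximal expected reward under $\wtt^{g_k}$ is $S_k=E[\tau_k^+(X_0)]$. In particular, $S_j\ge S_k$ if $\tau_j\ge\tau_k$ everywhere, or if $\tau_j,\tau_k\ge0$ and $E[\tau_j(X_0)]\ge E[\tau_k(X_0)]$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

The total treatment effect reward differs from the welfare gain only through its error in predicting the untreated outcomes of treated patients. Starting from this fact shortens the regret analysis and shows that the worst-case regret of this reward is exactly $\gmarg$. The guarantee requires a baseline that the agent cannot influence, which is a reason for regulators to estimate it from independent data.

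\begin{thebibliography}{7}

\bibitem[Baker(1992)]{baker1992}
G.~P. Baker. Incentive contracts and performance measurement. \textit{Journal of Political Economy}, 100(3):598--614, 1992.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \textit{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Dranove et~al.(2003)]{dranove2003}
D.~Dranove, D.~Kessler, M.~McClellan, and M.~Satterthwaite. Is more information better? The effects of ``report cards'' on health care providers. \textit{Journal of Political Economy}, 111(3):555--588, 2003.

\bibitem[Holmstr\"om and Milgrom(1991)]{holmstrom1991}
B.~Holmstr\"om and P.~Milgrom. Multitask principal-agent analyses: Incentive contracts, asset ownership, and job design. \textit{Journal of Law, Economics, and Organization}, 7:24--52, 1991.

\bibitem[Hu et~al.(2022)]{hu2022}
Y.~Hu, N.~Kallus, and X.~Mao. Fast rates for contextual linear optimization. \textit{Management Science}, 68(6):4236--4245, 2022. arXiv:2011.03030.

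\bibitem[Manski(2004)]{manski2004}
C.~F. Manski. Statistical treatment rules for heterogeneous populations. \textit{Econometrica}, 72(4):1221--1246, 2004.

\bibitem[Wang et~al.(2024)]{wang2024}
S.~Wang, S.~Bates, P.~M. Aronow, and M.~I. Jordan. On counterfactual metrics for social welfare: Incentives, ranking, and information asymmetry. In \textit{AISTATS}, PMLR 238:1522--1530, 2024. Preprint titled \textit{Operationalizing counterfactual metrics: Incentives, ranking, and information asymmetry}, arXiv:2305.14595, 2023.

\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sec:asym} on Information Asymmetry}

\subsection{Proof of the main theorem}\label{app:main}

\begin{restated}[Sharp Regret Bound]
Under Assumptions \ref{as:unbiased} and \ref{as:het}, for every class $\Pi$, every best response to $\wtt$ satisfies $R(\pi^{\wtt})\le\gmarg$.
\end{restated}

\begin{proof}
Fix $\pi\in\Pi$ and write $T=T^\pi$. Since $Y=Y(0)$ when $T=0$,
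\begin{equation}\label{eq:patient}
T\,(Y-\hat\mu_0(X))=(Y-Y(0))+T\,(Y(0)-\hat\mu_0(X)).
\end{equation}
Given $(X,U,T)$, the mean of $Y(0)$ is $\mu_0(X,U)$ by conditional independence, and the mean of $\hat\mu_0(X)$ is $\mu_0(X)$ by Assumption \ref{as:unbiased}. The last term therefore has expectation $E[Tb]=E[\pi b]$, and
\begin{equation}\label{eq:reward}
\tfrac1n E[\wtt]=V(\pi)+E[\pi b].
\end{equation}
A best response $\hat\pi$ maximizes \eqref{eq:reward}, and $|\hat\pi-\pi|\le1$. Hence, for every $\pi\in\Pi$,
\[
V(\pi)-V(\hat\pi)\le E[(\hat\pi-\pi)\,b]\le E|b|\le\gmarg.\qedhere
\]
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Write $\gamma=\gmarg$. Let $X$ be constant, let $U$ be uniform on $\{-1,1\}$, and let all rules be feasible. Set $Y(0)=\gamma U$, $Y(1)=\epsilon U$, and $\hat\mu_0=0$. Then $\mu_0(X)=0$ and $E|b|=\gamma$, so both assumptions hold.

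The expected reward is $n\epsilon E[\pi U]$, and the welfare is $-(\gamma-\epsilon)E[\pi U]$. The quantity $E[\pi U]$ ranges over $[-\frac12,\frac12]$ and equals $\frac12$ only for $\pi=\Ind(U=1)$. This rule is therefore a best response, the only one if $\epsilon>0$, and its regret is $\gamma-\epsilon$.
\end{proof}

\subsection{Regret when the baseline comes from agent data}

\begin{proof}[Proof of Proposition \ref{prop:agent}]
As \citet{wang2024} observe, the baseline $\hat\mu_0^\pi(X)=E[\mu_0(X,U)\mid X,T^\pi=0]$ is an average of values of $\mu_0(X,\cdot)$. Thus $b^\pi=\mu_0(X,U)-\hat\mu_0^\pi(X)$ satisfies $|b^\pi|\le\Delta(X,U)$. Taking expectations in \eqref{eq:patient} with this baseline gives $\frac1nE[\wtt]=V(\pi)+E[\pi b^\pi]$. For a best response $\hat\pi$ and any $\pi\in\Pi$,
\[
V(\pi)-V(\hat\pi)\le E[\hat\pi\,b^{\hat\pi}]-E[\pi\,b^\pi]\le2\gmax.
\]

For the lower bound, fix $0<p<\frac12$. Let $X$ be constant, and let $U$ take the values $-1,0,1$ with probabilities $p,1-2p,p$. Set $Y(0)=U$ and $Y(1)=U-2U/p$. Then $E[\Delta(X,U)]=1+2p$, which we take as $\gmax$. Let $\Pi$ consist of the two rules $\pi_s=1-\frac12\Ind(U=s)$ for $s\in\{-1,1\}$.

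Under $\pi_s$, every untreated patient has $U=s$, so $b^{\pi_s}=U-s$. Therefore
\[
V(\pi_s)=-\tfrac2p\,E[\pi_sU]=s,\qquad E[\pi_s\,b^{\pi_s}]=E[U-s]=-s.
\]
Both rules have expected reward zero, so $\pi_{-1}$ is a best response, and its regret is $2$. The ratio of regret to $\gmax$ is $2/(1+2p)$, which tends to $2$ as $p\to0$.
\end{proof}

\section{Proofs from Section \ref{sec:ranking} on Ranking}

\begin{proof}[Proof of Theorem \ref{thm:ranking}]
Multiply \eqref{eq:patient} by $g(X)$ and take expectations. The last term contributes zero because $b=0$. The term $Y-Y(0)=T(Y(1)-Y(0))$ has mean $\pi\,\tau(X)$ given $X$. Thus
\[
E[\wtt^g]=nE[g(X)\,\pi\,\tau(X)]\le nE[g(X)\,\tau^+(X)],
\]
with equality for $\pi=\Ind(\tau(X)>0)$, and hence for every best response.

If $g>0$, equality forces $\pi\,\tau(X)=\tau^+(X)$ almost surely. Such a rule maximizes $V(\pi)=E[\pi\,\tau(X)]$, which proves (i). For agent $k$ with weight $g_k$, the right-hand side equals $\int\tau_k^+\,\frac{dP_0}{dP_k}\,dP_k=E[\tau_k^+(X_0)]$. The two orderings in (ii) follow because $t\mapsto t^+$ is nondecreasing and is the identity on $[0,\infty)$.
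\end{proof}

\end{document}
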